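\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\suptau}{\sup_{h\le\tau\le T-h}}

\begin{document}

\title{A Short Proof of the Uniform Convergence Rates for Factor-Based Spot Volatility Matrix Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}
\medskip

We give a short, self-contained proof of the four uniform convergence rates that Li, Linton and Zhang (2024) obtain for their spot volatility matrix estimator under microstructure noise and asynchronous trading. The main step is a deterministic bound for the leading spectral part of a positive semi-definite matrix. It follows from Weyl's inequality and one identity between projections, and it covers both the max norm and the relative error. It replaces the analysis of estimated factors, loadings and rotation matrices, and needs no eigenvector perturbation theorem. The only stochastic input is an entrywise bound for the kernel-weighted realised volatility matrix, which we derive from textbook inequalities. The argument also sharpens one term in the rates.

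\section{Introduction}\label{sec1}

Large volatility matrices are often modelled as a low-rank matrix, generated by a few common factors, plus a sparse idiosyncratic matrix. The POET method of \cite{FLM13} estimates the first part by the leading principal components of a pilot matrix and the second by thresholding what remains. \cite{K18} and \cite{CMZ20} develop local versions for spot volatility. \cite{LLZ24}, henceforth LLZ, combine local POET with the kernel price filter used by \cite{KK16} and \cite{BLLW22}. They allow time-varying loadings, asynchronous trading, and noise that is serially dependent and endogenous. Their main result, Theorems 3.1 and 3.2 of that paper, gives rates that are uniform over time in the max norm, the spectral norm and a relative Frobenius norm.

LLZ's proof follows the classical route in factor analysis. It expands the estimated factors around a random rotation of the true ones, finds the limit of the rotation by the Davis--Kahan theorem, and proceeds to the loadings, the residuals and finally the volatility matrices. The factor analysis alone takes nearly fifty numbered displays, and the uniform convergence of the underlying kernel averages is imported from \cite{BLLW22}.

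Shorter routes are known for related problems. \cite{BN20} streamline the rotation argument. \cite{FLW18} separate the deterministic part of POET from the stochastic part, reducing its rates to bounds on the pilot matrix, its leading eigenvalues and the entries of its leading eigenvectors. \cite{FWZ18} obtain such eigenvector bounds from an $\ell_\infty$ perturbation theorem, which \cite{CTP19} improve by a Procrustes decomposition and $\sin\Theta$ bounds. On this route one proves the perturbation theorem, reassembles the low-rank matrix from eigenvalues and aligned eigenvectors, and then treats the relative error. More recently, \citet[Section 2.4]{HK26} report a max norm bound for the low-rank part that permits tied eigenvalues. It passes through the population principal components, assumes a bounded idiosyncratic spectral norm, and has a remainder of order $p^{-1/2}$ in dimension $p$; we have not seen the supplement containing its proof.

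We keep the separation of \cite{FLW18}, but never compare eigenvectors. Let $S$ be the pilot matrix, $A$ the true rank-$k$ matrix, $P$ the projection on the $k$ leading eigenvectors of $S$, and $\Pi$ the projection on the range of $A$. The error $D=SP-A$ satisfies
\begin{equation}\label{eq:key}
(I-\Pi)D=(I-\Pi)(S-A)P.
\end{equation}
Both projections have entries of order $1/p$, simply because $S$ and $A$ are positive semi-definite with bounded diagonals and $k$ eigenvalues of order $p$. By symmetry, \eqref{eq:key} determines all of $D$ except $\Pi D\Pi$, and for this block Weyl's inequality is enough. A few lines then give both the max norm and the relative error of $D$. This argument, Proposition \ref{prop3} below, is our main contribution.

Several of the ingredients are borrowed. Splitting an error along $\Pi$ and $I-\Pi$ is also how \cite{CTP19} treat eigenvectors. Bounding leading eigenvectors through the diagonal is familiar from dynamic factor models \citep[e.g.,][]{FHLR00}. The thresholding step is that of \cite{BL08} and \cite{RLZ09}. Uniformity over time comes from the bounded variation of the kernel, as in \cite{N65}, and dependent blocks are compared with independent ones through characteristic functions, as in \cite{VR59}.

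LLZ's proof uses a few conditions that are missing from their list of assumptions. We state these conditions, indicate where LLZ use them, and show by examples that the result is false without them. No other restriction is added.

Section \ref{sec2} recalls the model and the estimator, Section \ref{sec3} states the conditions and results, and Section \ref{sec4} concludes. Appendices \ref{appA} and \ref{appB} contain the whole proof, and Appendix \ref{appC} contains the examples. For a matrix $B=(B_{ii'})$, we write $\|B\|_s$, $\|B\|_F$ and $\|B\|_{\max}$ for the spectral, Frobenius and max norms, $\|B\|_1$ for the largest absolute column sum, and $\|B\|_{\infty,q}=\max_i\sum_{i'}|B_{ii'}|^q$ with $0^0=0$. If $B$ is symmetric, $\lambda_l(B)$ is its $l$-th largest eigenvalue, and $\|B\|_s\le\|B\|_1$. The positive semi-definite order is denoted by $\preceq$. The relative norm with respect to a positive definite $p\times p$ matrix $\Sigma$ is $\|B\|_\Sigma=p^{-1/2}\|\Sigma^{-1/2}B\Sigma^{-1/2}\|_F$.

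\section{Model and methodology}\label{sec2}

The model and the estimator described here are those of LLZ.

\subsection{Latent prices and microstructure noise}

The $p$ latent prices follow
\[
dX_t=\Lambda(t)\,dF_t+dU_t,\qquad dF_t=\mu_t^Fdt+dW_t^F,\qquad dU_t=\mu_t^Udt+\sigma_t^UdW_t^U.
\]
Here $W^F$ and $W^U$ are independent standard Brownian motions of dimensions $k$ and $p$ for a filtration $(\mathcal F_t)$, the coefficients are progressively measurable, and $k$ is fixed and known. Thus $dX_t=\mu_tdt+dZ_t$, where $\mu_t=\Lambda(t)\mu_t^F+\mu_t^U$ and $Z$ is a continuous local martingale with spot volatility matrix
\[
\Sigma_X(t)=\Sigma_C(t)+\Sigma_U(t),\qquad \Sigma_C(t)=\Lambda(t)\Lambda(t)\tp,\qquad \Sigma_U(t)=\sigma_t^U(\sigma_t^U)\tp.
\]
The entries of $\Sigma_X(t)$ are written $\sigma_{X,ii'}(t)$. Asset $i$ has deterministic sampling times $0=t_0^i<t_1^i<\dots<t_{n_i}^i=T_i$, and the observations are
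\[
Y_{i,t_l^i}=X_{i,t_l^i}+n_i^{-\beta_i}\chi_i(t_l^i)\,\varepsilon_{i,l}^\ast,\qquad l=1,\dots,n_i.
\]
The noise may depend arbitrarily on $X$ and across assets.

\subsection{Estimation of the spot volatility matrices}

For kernels $L,K$ and bandwidths $b,h$, put $L_b=b^{-1}L(\cdot/b)$ and $K_h=h^{-1}K(\cdot/h)$. Take a grid $t_j=j\Delta_\circ$, $0\le j\le N=\lfloor T/\Delta_\circ\rfloor$, with $T$ fixed, and write $\Delta V_j=V_{t_j}-V_{t_{j-1}}$ for any process $V$. The filtered prices and the pilot matrix are
\[
\widetilde X_{i,t}=\sum_{l=1}^{n_i}(t_l^i-t_{l-1}^i)L_b(t_l^i-t)Y_{i,t_l^i},\qquad
\widetilde\Sigma_X(\tau)=\sum_{j=1}^NK_h(t_j-\tau)\,\Delta\widetilde X_j\Delta\widetilde X_j\tp.
\]
Let $\widetilde\Sigma_C(\tau)$ be the sum of the $k$ leading terms in the spectral decomposition of $\widetilde\Sigma_X(\tau)$, and let $\widetilde\Sigma_U(\tau)=\widetilde\Sigma_X(\tau)-\widetilde\Sigma_C(\tau)$. A shrinkage function $s_\rho$ vanishes on $[-\rho,\rho]$ and satisfies $|s_\rho(u)|\le|u|$ and $|s_\rho(u)-u|\le\rho$. Applying it entry by entry gives the estimators
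\[
\widehat\Sigma_U(\tau)=s_{\rho(\tau)}\big(\widetilde\Sigma_U(\tau)\big),\qquad
\widehat\Sigma_X(\tau)=\widetilde\Sigma_C(\tau)+\widehat\Sigma_U(\tau).
\]

LLZ also express these estimators through local principal components. Let $\mathbf X$ have columns $K_h^{1/2}(t_j-\tau)\Delta\widetilde X_j$, let $\widetilde F$ collect its $k$ leading right singular vectors, and put $\widetilde\Lambda=\mathbf X\widetilde F$ and $\widetilde U=\mathbf X-\widetilde\Lambda\widetilde F\tp$. The singular value decomposition of $\mathbf X$ gives $\widetilde\Lambda\widetilde\Lambda\tp=\widetilde\Sigma_C(\tau)$ and $\widetilde U\widetilde U\tp=\widetilde\Sigma_U(\tau)$, so the two forms coincide.

\section{Main theoretical results}\label{sec3}

Limits are taken as $p$ and $\min_in_i$ diverge together. Write $\ell_i=\log(p\vee n_i)$ and $\ell=\log(p\vee N)$, let $\varpi_p$ be the sparsity level in Assumption \ref{ass1}, and define
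\[
\nu_i=\ell_i^{1/2}\big[(n_i^{2\beta_i+1}b)^{-1/2}+(n_ib)^{-1}+b^{1/2}\big],\qquad \overline\nu=\max_i\nu_i,
\]
\[
\eta=N^{1/2}\,\overline\nu+\Big(\frac{\ell}{Nh}\Big)^{1/2}+h^\delta,\qquad
\zeta=\eta+\Big(\frac{\varpi_p}{ph}\Big)^{1/2}.
\]
The last quantity is the rate that LLZ denote by $\zeta(p,b,h,\mathbf n,N)$.

\subsection{Regularity conditions}

In the conditions below, $s$ and $t$ range over a fixed bounded interval containing $[0,T]$ and all the sampling times.

\begin{assumption}\label{ass1}
There are $0<\delta<1/2$, $0\le q<1$ and random variables $\Gamma_p=O_P(1)$ such that, for all $i$, $s$ and $t$,
\begin{gather*}
|\mu_{i,t}|+\sigma_{X,ii}(t)\le\Gamma_p,\qquad \|\Sigma_X(t)-\Sigma_X(s)\|_{\max}\le\Gamma_p|t-s|^\delta,\\
\lambda_k(\Sigma_C(t))\ge p/\Gamma_p,\qquad \|\Sigma_U(t)\|_{\infty,q}\le\Gamma_p\varpi_p.
\end{gather*}
\end{assumption}

\begin{assumption}\label{ass2}
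Each sequence $(\varepsilon_{i,l}^\ast)_{l\ge1}$ is stationary and centred. Uniformly in $i$, its $\alpha$-mixing coefficients satisfy $\alpha_i(r)=O(\gamma_0^r)$ and $\Ex\exp(s_0|\varepsilon_{i,l}^\ast|)\le C_\varepsilon$, where $0<\gamma_0<1$ and $s_0>0$. The functions $\chi_i$ are deterministic and uniformly bounded, and $0\le\beta_i<1/2$.
\end{assumption}

\begin{assumption}\label{ass3}
The numbers $n_i(t_l^i-t_{l-1}^i)$ lie between two positive constants, $b\to0$, and for some $0<\kappa_1<1/4$,
\[
\min_i\frac{n_i^{1-4\kappa_1}b}{\ell_i}\to\infty,\qquad \sum_{i=1}^pn_i\exp(-s_0n_i^{\kappa_1})\to0.
\]
\end{assumption}

\begin{assumption}\label{ass4}
(i) $K$ and $L$ are probability densities that are Lipschitz on $[-1,1]$ and vanish outside it.

(ii) $h^{2\delta}\ell\to0$, $Nh/\ell\to\infty$, $ph/(\ell^2\varpi_p)\to\infty$ and $N^{1/2}\,\overline\nu\to0$.

(iii) $\rho(\tau)=M(\tau)\zeta$, where $0<\underline C_M\le M(\tau)\le\overline C_M<\infty$.
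\end{assumption}

The last assumption collects conditions that LLZ introduce inside their proofs. Let $J$ be the largest $j\le N$ with $K_h(t_j-\tau)>0$ for some $\tau\in[h,T-h]$.

\begin{assumption}\label{ass5}
(i) $X_0=0$ and $t_J+b\le\min_iT_i$.

(ii) $\underline C_M$ is sufficiently large, in the sense of Remark \ref{rem1}(iii).

(iii) $\sup_t\|\Sigma_X^{-1}(t)\|_s=O_P(1)$.
\end{assumption}

\begin{remark}\label{rem1}
(i) Assumptions \ref{ass2}--\ref{ass4} are LLZ's, with some unused requirements left out. Assumption \ref{ass1} is what we need from their Assumption 1 and their sparsity condition (2.6), read as their proofs read them. That is, the bounds are uniform over assets and time, as in their Remark 3.1(i), and the slowly varying factors in their H\"older conditions are bounded, as in their (A.25) and (B.6). The H\"older bound for $\Sigma_X$ then follows from those for $\Lambda$ and $\Sigma_U$, and the eigenvalue bound follows from their (3.3).

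(ii) LLZ take $X_0=0$ in the bound leading to their (A.19). Their (A.20)--(A.21) use $\int_0^{T_i}L_b(s-t_j)ds=1$ for all $1\le j\le N$. Assumption \ref{ass5}(i) asks for a complete filter window only up to the last grid point that receives weight. Its second part holds if $T_i\ge t_N+b$. It also holds eventually if $T_i=T=t_N$ and $K(1)=0$, since then $J<N$, while $b=o(\Delta_\circ)$ by Assumption \ref{ass4}(ii). Assumption \ref{ass5}(iii) is invoked in their (A.36).

(iii) Just before their (A.32), LLZ require $\underline C_M$ to exceed a constant that depends on the tolerated error probability. An $O_P$ statement under Assumption \ref{ass5}(ii) has the same meaning here. For each $\epsilon>0$ there is $M_\epsilon$ such that, if $\underline C_M\ge M_\epsilon$, the error is at most a constant times the stated rate with probability at least $1-\epsilon-o(1)$. When $\Gamma_p$ is bounded by a constant, one value of $M_\epsilon$ serves for all $\epsilon$.
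\end{remark}

\subsection{Asymptotic theorems}

Fix $G\ge1$ and let $\Omega_G=\{\Gamma_p\le G\}$. We say that a bound holds \emph{with high probability on $\Omega_G$} if the part of $\Omega_G$ on which it fails has probability tending to zero. The letters $C$ and $c$ denote positive constants that may depend on $G$ and on the constants in the assumptions, but not on $p$, $i$ or $\tau$. The first two propositions contain all the probability in the proof.

\begin{prop}\label{prop1}
Under Assumptions \ref{ass1}--\ref{ass3}, \ref{ass4}(i)(ii) and \ref{ass5}(i), with high probability on $\Omega_G$,
\[
|\widetilde X_{i,t_j}-X_{i,t_j}|\le C\nu_i\qquad\text{for all }1\le i\le p\text{ and }0\le j\le J.
\]
\end{prop}

\begin{prop}\label{prop2}
Under the same assumptions, with high probability on $\Omega_G$,
\[
\suptau\|\widetilde\Sigma_X(\tau)-\Sigma_X(\tau)\|_{\max}\le C\eta.
\]
\end{prop}

The third proposition is deterministic, and so applies to all $\tau$ at once.

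\begin{prop}\label{prop3}
Let $S$ and $A$ be positive semi-definite $p\times p$ matrices with diagonal entries at most $a$. Suppose that $A$ has rank $k<p$, that $\lambda_k(A)\ge\lambda>0$, and that $\omega=\|S-A\|_1\le\lambda/2$. Let $S_k$ be the sum of the $k$ leading terms in a spectral decomposition of $S$. Then
\begin{equation}\label{eq:detmax}
\|S_k-A\|_{\max}\le4\Big(1+\frac{ap}{\lambda}\Big)^2\frac{a\omega}{\lambda}.
\end{equation}
If $\Sigma\succeq A$ and $\Sigma\succeq\lambda_0I$ with $\lambda_0>0$, then also
\begin{equation}\label{eq:detrel}
\|S_k-A\|_\Sigma\le\Big(\frac{2k}{p}\Big)^{1/2}\Big[\frac{4\omega}{(\lambda\lambda_0)^{1/2}}+\frac{2\omega^2}{\lambda\lambda_0}\Big].
\end{equation}
\end{prop}

Together they yield LLZ's two theorems.

\begin{theorem}\label{thm1}
Under Assumptions \ref{ass1}--\ref{ass4} and \ref{ass5}(i),
\begin{equation}\label{eq:Umax}
\suptau\|\widehat\Sigma_U(\tau)-\Sigma_U(\tau)\|_{\max}=O_P(\zeta).
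\end{equation}
If Assumption \ref{ass5}(ii) holds as well, then
\begin{equation}\label{eq:Uspec}
\suptau\|\widehat\Sigma_U(\tau)-\Sigma_U(\tau)\|_s=O_P(\varpi_p\zeta^{1-q}).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm2}
Under Assumptions \ref{ass1}--\ref{ass4} and \ref{ass5}(i),
\begin{equation}\label{eq:Xmax}
\suptau\|\widehat\Sigma_X(\tau)-\Sigma_X(\tau)\|_{\max}=O_P(\zeta).
\end{equation}
If Assumption \ref{ass5}(ii)(iii) holds as well, then
\begin{equation}\label{eq:Xrel}
\suptau\|\widehat\Sigma_X(\tau)-\Sigma_X(\tau)\|_{\Sigma_X(\tau)}=O_P\big(p^{1/2}\zeta^2+\varpi_p\zeta^{1-q}\big).
\end{equation}
\end{theorem}

\begin{remark}
The proof uses no property of $\zeta$ other than $\eta+\varpi_p/p\le\zeta\to0$. Both theorems therefore remain true with $\zeta$ replaced by $\eta+\varpi_p/p$ in the threshold and in the rates. The term $[\varpi_p/(ph)]^{1/2}$ thus improves to $\varpi_p/p$, and the third condition in Assumption \ref{ass4}(ii) can then be weakened to $\varpi_p/p\to0$.
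\end{remark}

\section{Conclusion}\label{sec4}

The uniform rates for kernel POET follow from one entrywise bound on the pilot matrix and the identity \eqref{eq:key}. Nothing has to be proved about the estimated factors or loadings, and the argument gives no separate results for them. Since Proposition \ref{prop3} does not refer to the sampling scheme, it applies equally to any other positive semi-definite pilot matrix with a known max norm rate.

\appendix

\section{Proofs of the main theoretical results}\label{appA}

Assumptions \ref{ass3} and \ref{ass4}(ii) give $Nb\to0$, $Nh\to\infty$, $\min_in_ib\to\infty$ and $\zeta\to0$. As $\Delta_\circ$ is of order $1/N$, we may assume that $b\le\Delta_\circ\le h$, $N\le\min_in_i$ and $\eta+\varpi_p/p\le\zeta\le1$.

When bounding probabilities, we multiply $dZ_t$ and its spot volatility matrix by the indicator of $\{\max_i\sigma_{X,ii}(t)\le G\}$. Almost surely on $\Omega_G$, this changes nothing. The exponential supermartingale of $Z_i$ and Markov's inequality then give, for fixed $s<t$ and $x>0$,
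\begin{equation}\label{eq:gauss}
\Prob\big(|Z_{i,t}-Z_{i,s}|>x(t-s)^{1/2}\,\big|\,\mathcal F_s\big)\le2\exp\{-x^2/(2G)\}.
\end{equation}

The error of a Riemann sum is at most the mesh times the total variation of the integrand. The total variations of $L_b$ and $K_h$ are at most $C/b$ and $C/h$. Hence, for $1\le j\le J$ and $h\le\tau\le T-h$,
\begin{equation}\label{eq:riem}
\Big|\sum_{l=1}^{n_i}(t_l^i-t_{l-1}^i)L_b(t_l^i-t_j)-1\Big|\le\frac C{n_ib},\qquad
\Big|\Delta_\circ\sum_{u=1}^NK_h(t_u-\tau)-1\Big|\le\frac C{Nh}.
\end{equation}
The first bound uses $[t_j-b,t_j+b]\subset[0,T_i]$, and the second uses $T-t_N<\Delta_\circ$.

\subsection{Proof of Proposition \ref{prop1}}

For given $i$ and $j$, let $w_l=(t_l^i-t_{l-1}^i)L_b(t_l^i-t_j)$. Then $0\le w_l\le C/(n_ib)$, and $w_l=0$ outside a stretch of $m=\lceil Cn_ib\rceil$ consecutive indices. In particular, $\sum_lw_l\le C$. Write
\begin{equation}\label{eq:filter}
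\widetilde X_{i,t_j}-X_{i,t_j}=\sum_lw_l(X_{i,t_l^i}-X_{i,t_j})+\Big(\sum_lw_l-1\Big)X_{i,t_j}+n_i^{-\beta_i}\sum_lw_l\chi_i(t_l^i)\varepsilon_{i,l}^\ast.
\end{equation}

For each $i$, apply \eqref{eq:gauss} with $x^2=8G\ell_i$ to all pairs $s<t$ among the at most $2n_i+1$ sampling times and grid points. The total failure probability is at most $C\sum_in_i^2(p\vee n_i)^{-4}\le C/p$. After adding the bounded drift, we have $|X_{i,t}-X_{i,s}|\le C\{(t-s)\ell_i\}^{1/2}$ for all these pairs. The first term of \eqref{eq:filter} is therefore at most $C(b\ell_i)^{1/2}$ in absolute value. Since $X_0=0$, the second term vanishes for $j=0$, and by \eqref{eq:riem} it is at most $C\ell_i^{1/2}/(n_ib)$ for $j\ge1$.

For the third term, apply Lemma \ref{lem1} with coefficients $c\,n_ib\,w_l\chi_i(t_l^i)\in[-1,1]$, $x=c_\dagger(m\ell_i)^{1/2}$ and $r=\lceil c_\dagger n_i^{\kappa_1}\rceil$, where $c_\dagger$ is a large constant. Assumption \ref{ass3} gives $r^2x/m\to0$ uniformly in $i$. The term is thus at most $Cn_i^{-\beta_i}\{\ell_i/(n_ib)\}^{1/2}$, except with probability at most
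\[
4(p\vee n_i)^{-3}+Cn_i\exp(-2s_0n_i^{\kappa_1}).
\]
As $J+1\le2n_i$, the sum of these probabilities over $i$ and $j$ is at most $8/p+C\{\sum_in_i\exp(-s_0n_i^{\kappa_1})\}^2$, which tends to zero.\hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop2}}

Put $K_j=K_h(t_j-\tau)$ and $\langle u,v\rangle_\tau=\sum_{j=1}^NK_ju_jv_j$, and let $z_i=(\Delta Z_{i,j})_{j\le N}$. For given $i$ and $i'$, the variables
\[
\xi_j=\Delta_\circ^{-1}\Big\{\Delta Z_{i,j}\Delta Z_{i',j}-\int_{t_{j-1}}^{t_j}\sigma_{X,ii'}(s)ds\Big\}
\]
are martingale differences, and $\Ex(e^{c|\xi_j|}\mid\mathcal F_{t_{j-1}})\le C$ by \eqref{eq:gauss}. From $e^y\le1+y+y^2e^{|y|}$ we obtain $\Ex(e^{\theta\xi_j}\mid\mathcal F_{t_{j-1}})\le e^{C_0\theta^2}$ for $|\theta|\le c/2$ and some constant $C_0$. Let $m=\lceil2h/\Delta_\circ\rceil+1$ and take $\theta=\pm(\ell/m)^{1/2}$, which tends to zero. For any stretch $\mathcal I$ of at most $m$ consecutive indices, Markov's inequality gives
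\[
\Prob\Big(\Big|\sum_{j\in\mathcal I}\xi_j\Big|>(C_0+5)(m\ell)^{1/2}\Big)\le2e^{-5\ell}.
\]
There are at most $p^2N^2\le e^{4\ell}$ choices of $(i,i',\mathcal I)$. With probability tending to one, all these sums are therefore at most $C(m\ell)^{1/2}$ in absolute value.

Whatever the value of $\tau$, the weights $K_j$ are supported on one such stretch, and their maximum and total variation are at most $C/h$. Summation by parts gives, for all $\tau$ simultaneously,
\[
\Big|\Delta_\circ\sum_jK_j\xi_j\Big|\le C\Delta_\circ h^{-1}(m\ell)^{1/2}\le C\{\ell/(Nh)\}^{1/2}.
\]
By the H\"older condition and \eqref{eq:riem}, $\sum_jK_j\int_{t_{j-1}}^{t_j}\sigma_{X,ii'}(s)ds$ is within $Ch^\delta+C/(Nh)$ of $\sigma_{X,ii'}(\tau)$. Consequently,
\[
|\langle z_i,z_{i'}\rangle_\tau-\sigma_{X,ii'}(\tau)|\le C\eta,\qquad\text{and so}\qquad \langle z_i,z_i\rangle_\tau\le C.
\]

Finally, let $d_i=(\Delta\widetilde X_{i,j}-\Delta Z_{i,j})_{j\le N}$. By Proposition \ref{prop1} and the bound on the drift, its first $J$ entries are at most $C(\overline\nu+\Delta_\circ)$ in absolute value. Hence $\langle d_i,d_i\rangle_\tau\le CN(\overline\nu+\Delta_\circ)^2\le C\eta^2$ by \eqref{eq:riem}. The $(i,i')$ entry of $\widetilde\Sigma_X(\tau)$ equals $\langle z_i+d_i,z_{i'}+d_{i'}\rangle_\tau$. By the Cauchy--Schwarz inequality, it is within $C\eta$ of $\langle z_i,z_{i'}\rangle_\tau$.\hfill$\blacksquare$

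\subsection{Proof of Proposition \ref{prop3}}

Put $E=S-A$ and $D=S_k-A$. Since $\|E\|_s\le\omega$, Weyl's inequality gives $\lambda_k(S)\ge\lambda/2$ and $\|S-S_k\|_s=\lambda_{k+1}(S)\le\omega$. Hence $\|D\|_s\le2\omega$. Let $P$ and $\Pi$ be the orthogonal projections on the ranges of $S_k$ and $A$, and let $Q=I-\Pi$. From $S_k=SP$, $QA=0$ and the symmetry of $D$,
\begin{equation}\label{eq:ident}
QD=QEP,\qquad D=QD+\Pi(QD)\tp+\Pi D\Pi.
\end{equation}

The largest absolute entry of a positive semi-definite matrix lies on its diagonal. The relations $\lambda\Pi\preceq A$ and $(\lambda/2)P\preceq S$ therefore give
\[
\|\Pi\|_{\max}\le a/\lambda,\qquad \|P\|_{\max}\le2a/\lambda.
\]
It follows that $\|EP\|_{\max}\le2a\omega/\lambda$, and that multiplication by $\Pi$ increases the max norm by a factor of at most $\gamma=ap/\lambda$. The columns of $\Pi$ have squared lengths $\Pi_{ii}\le a/\lambda$, so $\|\Pi D\Pi\|_{\max}\le2a\omega/\lambda$. Adding the three terms in \eqref{eq:ident},
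\[
\|D\|_{\max}\le\{(1+\gamma)+\gamma(1+\gamma)+1\}\,2a\omega/\lambda,
\]
which implies \eqref{eq:detmax}.

For \eqref{eq:detrel}, let $S_k^+$ be the Moore--Penrose inverse of $S_k$, so that $\|S_k^+\|_s\le2/\lambda$. Since $QS_k=QEP$,
\begin{equation}\label{eq:second}
QDQ=QS_kS_k^+S_kQ=QES_k^+EQ,
\end{equation}
and this has spectral norm at most $2\omega^2/\lambda$. With $R=\Sigma^{-1/2}$ we have $\|R\|_s^2\le1/\lambda_0$, and $\|R\Pi\|_s^2=\|R\Pi R\|_s\le1/\lambda$ because $\lambda\Pi\preceq\Sigma$. Writing $D=\Pi D+QD\Pi+QDQ$, we get
\[
\|RDR\|_s\le\frac{4\omega}{(\lambda\lambda_0)^{1/2}}+\frac{2\omega^2}{\lambda\lambda_0}.
\]
The rank of $D$ is at most $2k$, so $\|RDR\|_F\le(2k)^{1/2}\|RDR\|_s$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm1}}

Given $\epsilon>0$, choose $G$ so that $\Prob(\Omega_G)\ge1-\epsilon$ for all large $p$. We work on the part of $\Omega_G$ where the bound of Proposition \ref{prop2} holds. Everything below is uniform in $\tau$, which we suppress. We have
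\begin{equation}\label{eq:rowsum}
\|\Sigma_U\|_1\le G^{1-q}\|\Sigma_U\|_{\infty,q}\le G^2\varpi_p,
\end{equation}
so $\omega=\|\widetilde\Sigma_X-\Sigma_C\|_1\le Cp\eta+G^2\varpi_p\le Cp\zeta$. For large $p$, Proposition \ref{prop3} applies with $S=\widetilde\Sigma_X$, $A=\Sigma_C$, $a=2G$ and $\lambda=p/G$. It gives
\[
\|\widetilde\Sigma_U-\Sigma_U\|_{\max}\le\|\widetilde\Sigma_X-\Sigma_X\|_{\max}+\|\widetilde\Sigma_C-\Sigma_C\|_{\max}\le C_1\zeta,
\]
where $C_1$ does not depend on $M(\cdot)$. Shrinkage moves each entry by at most $\rho\le\overline C_M\zeta$, which proves \eqref{eq:Umax}.

Now let $\underline C_M\ge2C_1$, so that $\|\widetilde\Sigma_U-\Sigma_U\|_{\max}\le\rho/2$. Consider an entry $\sigma$ of $\Sigma_U$ and its estimate $\widehat\sigma$. If $|\sigma|\le\rho/2$, then $\widehat\sigma=0$. Otherwise, $|\widehat\sigma-\sigma|\le3\rho/2$. In both cases, $|\widehat\sigma-\sigma|\le3\min(|\sigma|,\rho)\le3|\sigma|^q\rho^{1-q}$. Summing along rows,
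\[
\|\widehat\Sigma_U-\Sigma_U\|_s\le\|\widehat\Sigma_U-\Sigma_U\|_1\le3G\varpi_p\rho^{1-q},
\]
which proves \eqref{eq:Uspec}.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm2}}

The entries of $\widehat\Sigma_X-\widetilde\Sigma_X=\widehat\Sigma_U-\widetilde\Sigma_U$ are at most $\rho$ in absolute value, so \eqref{eq:Xmax} follows from Proposition \ref{prop2}.

For \eqref{eq:Xrel}, use Assumption \ref{ass5}(iii) to enlarge $\Gamma_p$ so that $\Sigma_X\succeq I/G$ on $\Omega_G$, and continue in the setting of the preceding proof. By \eqref{eq:detrel} with $\Sigma=\Sigma_X$, $\lambda_0=1/G$ and $\omega\le Cp\zeta$,
\[
\|\widehat\Sigma_X-\Sigma_X\|_{\Sigma_X}\le\|\widetilde\Sigma_C-\Sigma_C\|_{\Sigma_X}+G\|\widehat\Sigma_U-\Sigma_U\|_s\le C\big(\zeta+p^{1/2}\zeta^2+\varpi_p\zeta^{1-q}\big).
\]
A unit vector $v$ with $\Sigma_Cv=0$ satisfies $1/G\le v\tp\Sigma_Uv\le G^2\varpi_p$ by \eqref{eq:rowsum}. Hence $\zeta\le G^3\varpi_p\zeta^{1-q}$, and the first term is absorbed by the third.\hfill$\blacksquare$

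\section{A technical lemma and its proof}\label{appB}

Bernstein-type bounds for mixing sequences are well known. We prove the version needed here from two textbook facts.

First, if $\xi$ and $\xi'$ are measurable for two $\sigma$-fields with mixing coefficient $\alpha$, then $|\Ex\xi\xi'-\Ex\xi\,\Ex\xi'|$ is at most $8\alpha^{1/2}(\Ex\xi^4\,\Ex\xi'^4)^{1/4}$ for real variables, and at most $16\alpha$ for complex variables of modulus at most one \citep[Appendix III]{HH80}.

Second, if $\xi_u\le a$ are independent, with $a>0$, $\Ex\xi_u\le0$ and $\sum_u\Ex\xi_u^2\le v$, then $\Prob(\sum_u\xi_u>y)\le\exp\{-y^2/(2v+2ay/3)\}$ for $y>0$. This is Bernstein's inequality \citep[Sections 2.7--2.8]{BLM13}.

\begin{lemma}\label{lem1}
Under Assumption \ref{ass2}, for all $i$, all integers $m,r\ge1$, all constants $c_l\in[-1,1]$ and all $x>0$,
\[
\Prob\Big(\Big|\sum_{l=1}^mc_l\varepsilon_{i,l}^\ast\Big|>x\Big)\le4\exp\Big(-\frac{cx^2}{m+r^2x}\Big)+Cme^{-cr}.
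\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem1}.} Cut the sum into consecutive blocks of length $r$, the last possibly shorter. Let $V=\sum_uB_u$ be the sum of the odd-numbered blocks, and let $V^\ast=\sum_uB_u^\ast$, where the $B_u^\ast$ are independent and $B_u^\ast$ has the law of $B_u$. The first covariance bound gives $\sum_u\Ex B_u^2\le Cm$. Also,
\[
\sum_u\Prob(|B_u|>r^2)\le\sum_{l=1}^m\Prob(|\varepsilon_{i,l}^\ast|>r)\le C_\varepsilon me^{-s_0r}.
\]
Bernstein's inequality for the variables $\min(\pm B_u^\ast,r^2)$ now yields
\[
\Prob(|V^\ast|>y)\le2\exp\{-cy^2/(m+r^2y)\}+C_\varepsilon me^{-s_0r}.
\]

Splitting off one block at a time, the second covariance bound shows that the characteristic functions of $V$ and $V^\ast$ differ by at most $16m\alpha_i(r)$ everywhere. Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $[-2,2]$. Its Fourier transform is integrable, so Fourier inversion gives $|\Ex\phi(V/y)-\Ex\phi(V^\ast/y)|\le Cm\alpha_i(r)$ for every $y>0$. Therefore
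\[
\Prob(|V|>2y)\le1-\Ex\phi(V/y)\le\Prob(|V^\ast|>y)+Cm\alpha_i(r).
\]
Take $y=x/4$ and add the same bound for the even-numbered blocks.\hfill$\blacksquare$

\section{Necessity of the implicit conditions}\label{appC}

This appendix is not used in the proof. It shows that none of the three parts of Assumption \ref{ass5} can simply be dropped, and that the H\"older factors must be bounded.

Each example modifies the following design. There is no drift or noise, $X_0=0$, $T=k=1$, $\Sigma_U=I$, $q=0$ and $\varpi_p=2$. The loading of asset $i$ is zero for $i\le p/2$ and one otherwise. Both kernels are Epanechnikov, and all assets are observed at the same $N^4$ equally spaced times in $(0,1]$. Finally, $p=N$, $\Delta_\circ=1/N$, $h=N^{-3/4}$, $b=N^{-4/3}$ and $\delta=1/4$. Assumptions \ref{ass1}--\ref{ass4} hold, with $\zeta\sim\{\ell/(Nh)\}^{1/2}$ and $N^{1/2}\,\overline\nu=o(\zeta)$.

\medskip
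\noindent\emph{End points.} Let $X_{1,0}=1$. The filter weights at time zero sum to $1/2+o(1)$, so $\Delta\widetilde X_{1,1}\to1/2$ in probability. At $\tau=h$, this increment has weight of order $\Delta_\circ/h^2=N^{1/2}$. The $(1,1)$ entry of $\widetilde\Sigma_X(h)$, and hence of $\widehat\Sigma_X(h)$, diverges, and \eqref{eq:Xmax} fails. Alternatively, keep $X_0=0$ and take $\Delta_\circ=(1-b/2)/N$. Then $\Delta\widetilde X_{1,N}\to-X_{1,T}\int_{1/2}^1L(u)du$ in probability. At $\tau=1-h$, its weight has order $b/h^2=N^{1/6}$, and \eqref{eq:Xmax} fails again.

\medskip
\noindent\emph{A small threshold.} Use hard thresholding with a constant $M$, and fix $\tau=1/2$. For $2\le i\le p/2$, \eqref{eq:second} and Proposition \ref{prop2} show that the $(1,i)$ entry of $\widetilde\Sigma_C$ is $O_P(\zeta^2)$, uniformly in $i$. The same entry of $\widetilde\Sigma_U$ is thus $\langle z_1,z_i\rangle_\tau+o_P(\zeta)$, again uniformly. Given $z_1$, these inner products are independent centred normal variables with a common variance of order $1/(Nh)$. If $M$ is small enough, the number of them exceeding $2M\zeta$ diverges in probability. The first row of $\widehat\Sigma_U-\Sigma_U$ then has Euclidean length of larger order than $\zeta$, and \eqref{eq:Uspec} fails.

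\medskip
\noindent\emph{A small eigenvalue.} Let the upper left $2\times2$ block of $\Sigma_U$ have rows $(1,2)$ and $(2,4+e^{-p})$, and use soft thresholding. For $v=(2,-1,0,\dots,0)\tp$, the process $v\tp X$ is a Brownian motion with variance rate $v\tp\Sigma_Xv=e^{-p}$, so $v\tp\widetilde\Sigma_Xv=O_P(e^{-p})$. With probability tending to one, shrinkage subtracts $\rho$ from each entry of the block, and then $v\tp\widehat\Sigma_Xv=v\tp\widetilde\Sigma_Xv-\rho$. The relative error is at least $p^{-1/2}\{\rho e^p-O_P(1)\}$, and \eqref{eq:Xrel} fails.

\medskip
\noindent\emph{An unbounded H\"older factor.} Take $\delta=1/8$, so that $\zeta\sim h^\delta$. Let the $(1,1)$ entry of $\Sigma_U(t)$ be $1+|t-1/2|^\delta\log(1/|t-1/2|)$. This function is H\"older of order $\delta$ up to a slowly varying factor. At $\tau=1/2$, the smoothing bias in the proof of Proposition \ref{prop2} has exact order $h^\delta\log(1/h)$, while the other errors are $o_P(h^\delta)$. Hence \eqref{eq:Xmax} fails.

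\begin{thebibliography}{99}

\bibitem[Bai and Ng(2020)]{BN20} Bai, J. and Ng, S. (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

\bibitem[Bickel and Levina(2008)]{BL08} Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. \emph{Annals of Statistics} 36, 2577--2604.

\bibitem[Boucheron, Lugosi and Massart(2013)]{BLM13} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Bu et al.(2022)]{BLLW22} Bu, R., Li, D., Linton, O. and Wang, H. (2022). Nonparametric estimation of large spot volatility matrices for high-frequency financial data. Working Paper in Economics 202212, University of Liverpool.

\bibitem[Cape, Tang and Priebe(2019)]{CTP19} Cape, J., Tang, M. and Priebe, C. E. (2019). The two-to-infinity norm and singular subspace geometry with applications to high-dimensional statistics. \emph{Annals of Statistics} 47, 2405--2439.

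\bibitem[Chen, Mykland and Zhang(2020)]{CMZ20} Chen, D., Mykland, P. A. and Zhang, L. (2020). The five trolls under the bridge: principal component analysis with asynchronous and noisy high frequency data. \emph{Journal of the American Statistical Association} 115, 1960--1977.

\bibitem[Fan, Liao and Mincheva(2013)]{FLM13} Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. \emph{Journal of the Royal Statistical Society, Series B} 75, 603--680.

\bibitem[Fan, Liu and Wang(2018)]{FLW18} Fan, J., Liu, H. and Wang, W. (2018). Large covariance estimation through elliptical factor models. \emph{Annals of Statistics} 46, 1383--1414.

\bibitem[Fan, Wang and Zhong(2018)]{FWZ18} Fan, J., Wang, W. and Zhong, Y. (2018). An $\ell_\infty$ eigenvector perturbation bound and its application to robust covariance estimation. \emph{Journal of Machine Learning Research} 18(207), 1--42.

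\bibitem[Forni et al.(2000)]{FHLR00} Forni, M., Hallin, M., Lippi, M. and Reichlin, L. (2000). The generalized dynamic-factor model: identification and estimation. \emph{Review of Economics and Statistics} 82, 540--554.

\bibitem[Habibnia and Kazemzadeh(2026)]{HK26} Habibnia, A. and Kazemzadeh, H. (2026). Quantum algorithms for high-dimensional covariance matrix estimation: statistical accuracy and computational cost. arXiv:2612.14825.

\bibitem[Hall and Heyde(1980)]{HH80} Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Kanaya and Kristensen(2016)]{KK16} Kanaya, S. and Kristensen, D. (2016). Estimation of stochastic volatility models by nonparametric filtering. \emph{Econometric Theory} 32, 861--916.

\bibitem[Kong(2018)]{K18} Kong, X.-B. (2018). On the systematic and idiosyncratic volatility with large panel high-frequency data. \emph{Annals of Statistics} 46, 1077--1108.

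\bibitem[Li, Linton and Zhang(2024)]{LLZ24} Li, D., Linton, O. and Zhang, H. (2024). Estimating factor-based spot volatility matrices with noisy and asynchronous high-frequency data. arXiv:2403.06246.

\bibitem[Nadaraya(1965)]{N65} Nadaraya, E. A. (1965). On non-parametric estimates of density functions and regression curves. \emph{Theory of Probability and Its Applications} 10, 186--190.

\bibitem[Rothman, Levina and Zhu(2009)]{RLZ09} Rothman, A. J., Levina, E. and Zhu, J. (2009). Generalized thresholding of large covariance matrices. \emph{Journal of the American Statistical Association} 104, 177--186.

\bibitem[Volkonskii and Rozanov(1959)]{VR59} Volkonskii, V. A. and Rozanov, Yu. A. (1959). Some limit theorems for random functions I. \emph{Theory of Probability and Its Applications} 4, 178--197.

\end{thebibliography}

\end{document}
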